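# NON-NEGATIVE SOURCE SEPARATION: A SQUARE-ROOT LAW FOR THE NUMBER OF ZEROS IN A UNIQUE FULL-RANK SOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-negativity can single out one solution of a source separation problem only if the factors contain zeros. This paper determines how many zeros are needed, for $p$ sources and exact data of rank $p$. Let $z_A$ and $z_S$ be the numbers of zeros in the mixing coefficients and in the sources. We first show that uniqueness requires $\sqrt{z_A}+\sqrt{z_S}>p$, and we bound from below the dimension of the range of admissible solutions. We then prove that this condition is the best possible, up to $3p$ zeros in each factor, by constructing unique solutions for every division of the zeros between the factors. The least number of zeros in a unique solution is therefore $p^2/2+O(p)$, about half the number of degrees of freedom to be removed. Solutions with so few zeros are the least-squares estimates for an open set of noisy data.

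## 1. INTRODUCTION

In linear source separation, $m$ observed signals of $n$ samples are explained by $p$ hidden sources through the model

$$X=AS. \tag{1}$$

The rows of the $(p\times n)$ matrix $S$ are the source signals, and the columns of the $(m\times p)$ matrix $A$ are their mixing profiles. Non-negative source separation seeks both matrices from $X$ under the sole constraints

$$A\ge 0\quad\text{and}\quad S\ge 0. \tag{2}$$

These constraints can prevent a small change of the solution only where an entry is zero. A basic question is thus how many zeros the uniqueness of the solution requires.

For two sources, Moussaoui, Brie and Idier [1] characterized uniqueness by the presence of four suitably placed zeros (see also [2]). For $p$ sources, their elementary transformations show that the support of a source cannot contain that of another source, and likewise for the profiles. This condition also appears in [3, 4], and $2p$ zeros are enough to satisfy it. The usual sufficient conditions ask for far more. Separability [5] forces $p(p-1)$ zeros in one factor, and the sufficiently scattered condition [6] forces that many in each.

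Between these extremes lies the count of degrees of freedom. Once the scales are fixed there are $p(p-1)$ unknowns, and it takes at least $p^2-p+1$ linear inequalities to determine them. Krone and Kubjas [7] proved that a unique solution has at least this many zeros, provided that a certain matrix has maximal Kruskal rank. For three sources and positive data no such hypothesis is needed [8, 9]. In general, a unique solution need not be determined by the linearized constraints [7, Example 4.11]. To our knowledge, even the order of magnitude of the least number of zeros was not known.

We show that, for data of rank $p$, the numbers $z_A$ and $z_S$ of zeros in a unique solution always satisfy

$$\sqrt{z_A}+\sqrt{z_S}>p. \tag{3}$$

Our main result is the converse: whenever $p=h+g$ with $1\le g\le h$, there is a unique solution of rank $p$ with

$$z_S=h^2+h,\qquad z_A=g^2+h. \tag{4}$$

The count of degrees of freedom therefore fails for every $p\ge4$, and it is asymptotically twice too large.

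Section 2 states the problem. Section 3 bounds the range of admissible solutions and proves (3). Section 4 constructs the solutions (4). Section 5 shows that they arise in the least-squares analysis of noisy data.

## 2. PROBLEM STATEMENT

In all that follows $p\ge2$, the pair $(A,S)$ satisfies (1)–(2), and $X$ has rank $p$. The exact factorizations of $X$ with $p$ sources are then

$$\tilde A=AT^{-1},\qquad \tilde S=TS,$$

where $T$ is non-singular. We ask (i) how small the range of admissible solutions can be when the numbers of zeros are given, and (ii) which numbers of zeros are compatible with uniqueness.

### 2.1. Notations

We write $I$ for the identity, $\mathbf 1$ for the all-ones vector, $\langle U,V\rangle=\mathrm{tr}(U^TV)$, and $\|\cdot\|$ for the associated norm. A square matrix is *hollow* if its diagonal is zero. We use the following standard fact about quadratic forms.

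**(F)** If $q_1$ is positive semi-definite and $q_2$ is positive definite on the kernel of $q_1$, then $q_1+\tau q_2$ is positive definite for all small $\tau>0$.

### 2.2. Definitions

**Definition 1** *A non-singular matrix $T$ is admissible if $AT^{-1}\ge0$ and $TS\ge0$. The solution is unique if every admissible $T$ is the product of a positive diagonal matrix and a permutation matrix.*

**Definition 2** *The dimension of the range of admissible solutions is the dimension of the semi-algebraic set of admissible matrices, minus $p$ for the scale indeterminacy.*

**Definition 3** *For $\mathbb I,\mathbb J\subset\{1,\dots,p\}$, $z_S(\mathbb I)$ is the number of zeros in the sources indexed by $\mathbb I$, and $z_A(\mathbb J)$ is the number of zeros in the profiles indexed by $\mathbb J$. The totals are $z_S$ and $z_A$.*

## 3. CASE OF ARBITRARY FACTORS

### 3.1. Preliminaries

The elementary transformations of [1] extend to blocks. Let $\mathbb I$ and $\mathbb J$ be disjoint, and let $E$ be a $(p\times p)$ matrix supported on $\mathbb I\times\mathbb J$. Then $E^2=0$, so that

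$$(I+tE)^{-1}=I-tE.$$

Hence $I+tE$ is admissible for small $t>0$ if and only if

$$(ES)_{ik}\ge0\ \text{ whenever } s_{ik}=0,\qquad (AE)_{\ell j}\le0\ \text{ whenever } a_{\ell j}=0. \tag{5}$$

Only the rows $\mathbb I$ of $ES$ and the columns $\mathbb J$ of $AE$ can be non-zero. So (5) reduces to $z_S(\mathbb I)+z_A(\mathbb J)$ inequalities. If all of them hold with equality, $I+tE$ is admissible for small $t$ of either sign.

### 3.2. Range of Admissible Solutions

**Proposition 1** *The range of admissible solutions has dimension at least*

$$p(p-1)-\left(\sqrt{z_A}+\sqrt{z_S}\right)^2.$$

**Proof 1** Restrict $T$ to an open ball around $I$ in which it is non-singular and the positive entries of both factors remain positive. The admissible matrices in this ball form a non-empty semi-algebraic set, of some dimension $d$. Such a set has a point $T_0$ near which it is a smooth manifold of dimension $d$ [10, Section 9.1].

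Let $\mathcal V$ be the $d$-dimensional space of matrices $E$ such that $ET_0$ is tangent to this manifold at $T_0$. It contains the diagonal matrices. We can therefore choose a set $\mathbb B$ of $p^2-d$ off-diagonal positions such that no non-zero matrix supported on $\mathbb B$ belongs to $\mathcal V$.

Apply section 3.1 to the pair $(AT_0^{-1},T_0S)$, whose zeros are among those of $(A,S)$. A matrix supported on $\mathbb I\times\mathbb J$ belongs to $\mathcal V$ as soon as it satisfies a system of at most $z_S(\mathbb I)+z_A(\mathbb J)$ homogeneous linear equations. It follows that

$$|\mathbb B\cap(\mathbb I\times\mathbb J)|\le z_S(\mathbb I)+z_A(\mathbb J).$$

Put each index independently in $\mathbb I$ with probability $x\in(0,1)$, and in $\mathbb J$ otherwise. Taking expectations and dividing by $x(1-x)$ gives

$$p^2-d\le \frac{z_S}{1-x}+\frac{z_A}{x}.$$

The infimum of the right-hand side is $(\sqrt{z_A}+\sqrt{z_S})^2$. ∎

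### 3.3. Uniqueness Conditions

**Proposition 2** *If the solution is unique, then*

$$z_S(\mathbb I)+z_A(\mathbb J)\ge|\mathbb I|\,|\mathbb J|+1 \tag{6}$$

*for all disjoint non-empty sets $\mathbb I$ and $\mathbb J$, and $\sqrt{z_A}+\sqrt{z_S}>p$.*

**Proof 2** A system of at most $N$ homogeneous linear inequalities in $N\ge 1$ unknowns has a non-zero solution, since its matrix either has a non-trivial kernel or is invertible. If (6) fails, (5) thus has a non-zero solution $E$ supported on $\mathbb I\times\mathbb J$, and $I+tE$ contradicts uniqueness. Taking for $E$ a matrix with a single non-zero entry, positive or negative, shows in the same way that $z_A\ge1$ and $z_S\ge1$.

Now average (6) over all sets $\mathbb I$ of size $k$, with $\mathbb J$ the complement of $\mathbb I$. Together with $z_A,z_S\ge1$, this shows that

$$\varphi(k)=\frac kp\,z_S+\frac{p-k}{p}\,z_A-k(p-k)$$

is at least $1$ for $k=0,1,\dots,p$. Between consecutive integers, a monic quadratic lies at most $1/4$ below its chord. Hence $\varphi>0$ on $[0,p]$. At $k=p\sqrt{z_A}/(\sqrt{z_A}+\sqrt{z_S})$ we have

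$$\varphi(k)=\sqrt{z_Az_S}\left(1-\frac{p^2}{(\sqrt{z_A}+\sqrt{z_S})^2}\right),$$

which proves (3). ∎

**Remark 1** *The argument also applies to approximate zeros. Call an entry small if it is less than $\varepsilon$ times the sum of its column (for $S$) or of its row (for $A$). Suppose that (6) fails when small entries are counted instead of zeros. Impose (5) at the small entries, and scale a non-zero solution so that $\max|e_{ij}|=\varepsilon$. Then $I+E$ is admissible.*

## 4. CASE OF FACTORS WITH FEW ZEROS

Proposition 2 uses only transformations with $E^2=0$. We now show that the other transformations impose essentially no further condition on $z_A$ and $z_S$.

### 4.1. Preliminaries

With fewer than $p^2-p+1$ zeros, uniqueness has to come from the non-linear terms of $T^{-1}$. Our test is an analogue of the prestress stability of Connelly and Whiteley [11]. The use of a stress matrix in this problem was suggested in [7].

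A *row equation* is a homogeneous linear equation involving a single row of a hollow matrix $E$. A *column equation* is defined similarly. The *balance equations* of a matrix $\Omega=(\omega_{ik})$ are

$$\sum_k\omega_{ik}e_{ik}=0\ \text{ for all } i,\qquad \sum_i\omega_{ik}e_{ik}=0\ \text{ for all } k.$$

**Definition 4** *A certificate of size $(r,c)$ consists of a hollow $(p\times p)$ matrix $\Omega\ge0$, $r$ row equations and $c$ column equations, with the following property. Every non-zero hollow $E$ which satisfies these equations and the balance equations of $\Omega$ has*

$$\langle\Omega,E^2\rangle<0. \tag{7}$$

**Proposition 3** *Suppose that a certificate of size $(r,c)$ exists, and let $z_S\ge r+p$ and $z_A\ge c+p$ be integers. Then there is a unique solution of rank $p$ with exactly these numbers of zeros, for $m=z_A+p$ and $n=z_S+p$. Each column of $S$ and each row of $A$ contains at most one zero.*

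**Proof 3** *Step 1: the factors.* We may assume that $\Omega$ is positive off its diagonal. Indeed, the certificate remains valid when a small positive multiple of $\mathbf 1\mathbf 1^T-I$ is added to $\Omega$. Otherwise, counterexamples $E$ of unit norm would accumulate at a counterexample for $\Omega$.

Let $\omega_i$ be the $i$-th row of $\Omega$. Let $V_i\subset\{x\in\mathbb R^p:x_i=0\}$ be spanned by $\omega_i$ and by the coefficient vectors of the equations on row $i$. Since $\sum_i\dim V_i\le r+p$, there are integers $n_i\ge\dim V_i$ with sum $z_S$.

Choose $v_1,\dots,v_{n_i-1}$ which span $V_i$ together with $\omega_i$, and form the $n_i$ vectors

$$\frac{\omega_i}{n_i}+\gamma v_t\quad(1\le t<n_i),\qquad \frac{\omega_i}{n_i}-\gamma\sum_t v_t.$$

They span $V_i$ and their sum is $\omega_i$. For small $\gamma>0$, all their coordinates except the $i$-th are positive. These vectors, for all $i$, are the columns of a matrix $S_0$. In the same way, the columns of $\Omega$ and the column equations provide the $z_A$ rows of a matrix $A_0$.

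Let $Z_S$ and $Z_A$ be the matrices with entry $1$ at the zeros of $S_0$ and $A_0$, and $0$ elsewhere. By construction,

$$Z_SS_0^T=A_0^TZ_A=\Omega. \tag{8}$$

*Step 2: local uniqueness.* We claim that every $T$ close enough to $I$ with $TS_0\ge0$ and $A_0T^{-1}\ge0$ is diagonal. If not, after scaling the rows, there is a sequence of such matrices $T=I+E$ with $E$ hollow, non-zero and tending to $0$. By (8),

$$\langle Z_S,TS_0\rangle+\langle Z_A,A_0T^{-1}\rangle=\langle\Omega,T+T^{-1}\rangle=\langle\Omega,E^2\rangle+O(\|E\|^3). \tag{9}$$

The left-hand side is a sum of non-negative entries, so each of them is $O(\|E\|^2)$. Hence $ES_0$ is $O(\|E\|^2)$ at the zeros of $S_0$, and $A_0E$ is $O(\|E\|^2)$ at the zeros of $A_0$.

A limit point $E_0$ of $E/\|E\|$ therefore has its $i$-th row orthogonal to $V_i$, and similarly for its columns. It satisfies all the equations of Definition 4. But (9) gives $\langle\Omega,E_0^2\rangle\ge0$, which contradicts (7).

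*Step 3: global uniqueness.* As in [7, Corollary 4.7], we append positive rows and columns. Put $P_\delta=I+\delta\mathbf 1\mathbf 1^T$ with $\delta>0$, and

$$A=\begin{bmatrix}A_0\\ P_\delta\end{bmatrix},\qquad S=\begin{bmatrix}S_0&P_\delta\end{bmatrix}.$$

Both matrices have rank $p$, and no zero has been added.

Suppose that uniqueness fails along a sequence $\delta\to0$, and let $T_\delta$ be an admissible matrix showing this. Scale its rows so that those of $T_\delta P_\delta$ sum to one. The matrices $P_\delta T_\delta^{-1}$ and $T_\delta P_\delta$ are non-negative with product $P_\delta^2$, so both are bounded. Along a subsequence they converge to non-negative matrices which are inverse to each other. In view of the row sums, these are permutation matrices.

After reordering the rows we get $T_\delta\to I$. By step 2, $T_\delta$ is eventually diagonal, a contradiction. The solution is thus unique for all small $\delta$. ∎

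### 4.2. Numerical Example

Take $p=4$, $\Omega=A_0=\mathbf 1\mathbf 1^T-I$, and

$$S_0=\frac14\begin{bmatrix}0&0&1&3&3&1&2&2\\1&3&0&0&2&2&3&1\\3&1&2&2&0&0&1&3\\2&2&3&1&1&3&0&0\end{bmatrix},\qquad E_0=\begin{bmatrix}0&1&1&-2\\1&0&-2&1\\1&-2&0&1\\-2&1&1&0\end{bmatrix}.$$

Relation (8) holds. Let $E$ be hollow. If $ES_0$ vanishes at the zeros of $S_0$, each row of $E$ is a multiple of the same row of $E_0$. If $A_0E$ also vanishes at the zeros of $A_0$, the columns of $E$ sum to zero, which forces the four multipliers to be equal.

The linearized constraints thus leave the direction $E_0$ free. It is blocked at second order, since $\langle\Omega,E_0^2\rangle=-24$. Step 3 then gives a unique solution with $12$ zeros, whereas $p^2-p+1=13$. To reach (4), about $2gh$ directions must be blocked simultaneously in this way.

### 4.3. Construction of Definite Forms

The difficulty is that the form (7) contains no square $e_{ij}^2$, and that each equation sees only one row or one column. Our first tool is a coordinate-free version of the simplest positive definite completion [12].

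**Proposition 4** *Let $q$ be a quadratic form on a finite-dimensional real space, and let $\alpha,\beta$ be linear maps from this space to $\mathbb R^h$. If $q$ is positive definite on $\ker\alpha$ and on $\ker\beta$, there is a matrix $F$ such that $q(x)+\alpha(x)^TF\beta(x)$ is positive definite.*

**Proof 4** Let $K_0=\ker\alpha\cap\ker\beta$. Let $K_1$ and $K_2$ be its $q$-orthogonal complements in $\ker\alpha$ and in $\ker\beta$. Since $\beta$ is injective on $K_1$ and $\alpha$ is injective on $K_2$, there is a matrix $F_0$ with

$$\alpha(x_2)^TF_0\,\beta(x_1)=-2q(x_1,x_2)\qquad(x_1\in K_1,\ x_2\in K_2),$$

where $q(\cdot,\cdot)$ is the associated symmetric bilinear form. At $x_0+x_1+x_2$, with $x_i\in K_i$, the form $q+\alpha^TF_0\beta$ equals $q(x_0)+q(x_1)+q(x_2)$. It is therefore positive definite on $\ker\alpha+\ker\beta$.

Let $\lambda_1,\lambda_2,\dots$ be linear forms whose common kernel is this subspace. Each factors through both $\alpha$ and $\beta$, so $\sum_t\lambda_t^2=\alpha^TF_1\beta$ for some $F_1$. By (F), we can take $F=F_0+F_1/\tau$ with $\tau>0$ small. ∎

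For an invertible $(h\times h)$ matrix $P$, define

$$\mathcal T(P)=\{PUP^{-1}:U\text{ upper triangular}\}.$$

These are the matrices which leave invariant, for every $b$, the span of the first $b$ columns of $P$. The next statement is the core of the construction.

**Proposition 5** *For every $h\ge1$, there are an invertible $(h\times h)$ matrix $P$ and a linear map $\Phi$ from $(h\times h)$ matrices to upper triangular ones such that:*

*(A1) row $i$ of $\Phi(Y)$ depends only on row $i$ of $Y$;*

*(A2) the form $R(Y)=\mathrm{tr}(\Phi(Y)Y)$ is positive definite on $\mathcal T(P)$;*

*(A3) the first $h-1$ columns of $P$ are orthogonal to a vector $w$ with positive entries.*

**Proof 5** For $h=1$, take $P=1$ and $\Phi(Y)=Y$.

Let $h\ge2$. Denote by $e_1$ the first coordinate vector, by $H\simeq\mathbb R^{h-1}$ its orthogonal complement, and by $\pi$ the orthogonal projection onto $H$. By induction we have $P'=[u_1\cdots u_{h-1}]$, $\Phi'$, $R'$ and $w'$ on $H$. Replacing $P'$ by $-P'$ if necessary, we assume that $w'^Tu_{h-1}<0$. For $\delta>0$, put

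$$v_b=\sum_{a=b}^{h-1}\delta^{a-b}u_a,\qquad P''=[v_1\cdots v_{h-1}].$$

Since $P''\to P'$ as $\delta\to0$, we can fix $\delta$ so that $R'$ is positive definite on $\mathcal T(P'')$ as well as on $\mathcal T(P')$. Define

$$P=[\,e_1+v_1\ \ u_1\ \cdots\ u_{h-1}\,],$$

and let $\mathcal F_b$ be the span of its first $b$ columns. Using $v_b=u_b+\delta v_{b+1}$ for $b<h-1$, we obtain, for $1\le b\le h-1$,

$$\mathcal F_{b+1}\cap H=\mathrm{span}(u_1,\dots,u_b),\qquad \pi(\mathcal F_b)=\mathrm{span}(v_1,\dots,v_b). \tag{10}$$

We have $w'^Tv_1=\delta^{h-2}w'^Tu_{h-1}<0$. The vector $w=w'-(w'^Tv_1)e_1$ is thus positive, and it is orthogonal to $\mathcal F_{h-1}$. This proves (A3) and shows that $e_1\notin\mathcal F_{h-1}$.

For $Y\in\mathcal T(P)$, let $\alpha(Y)$ be the first row, $\beta(Y)$ the first column, and $Y'$ the block obtained by deleting both. We check that $q(Y)=R'(Y')$ is positive definite on the two kernels.

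- If $\alpha(Y)=0$, then $Y$ maps $\mathbb R^h$ into $H$. By the first identity in (10), $Y'\in\mathcal T(P')$. Moreover $Y(e_1+v_1)\in\mathcal F_1\cap H=\{0\}$, so $Y'=0$ implies $Y=0$.

- If $\beta(Y)=0$, then $Ye_1=0$ and $Y'\pi=\pi Y$. By the second identity in (10), $Y'\in\mathcal T(P'')$. If $Y'=0$, then $Y\mathcal F_{h-1}\subset\mathcal F_{h-1}\cap\mathbb Re_1=\{0\}$. As $\mathcal F_{h-1}$ and $e_1$ span $\mathbb R^h$, we again get $Y=0$.

Proposition 4 provides $F$ such that $R'(Y')+\alpha(Y)^TF\beta(Y)$ is positive definite on $\mathcal T(P)$. Let $\Phi(Y)$ have first row $\alpha(Y)^TF$ and remaining rows $[\,0\ \ \Phi'(Y')\,]$. This matrix is upper triangular, and (A1) and (A2) hold. ∎

The space $\mathcal T(P)$ has about half the dimension of the space of all matrices. We cover the other half with a second copy of $R$, acting on columns.

**Proposition 6** *Let $1\le g\le h$. There are an $(h\times g)$ matrix $W$ with positive entries and linear maps $M$ and $N$, from $(h\times g)$ matrices to upper triangular matrices of respective sizes $h$ and $g$, such that:*

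*(B1) row $i$ of $M(B)$ depends only on row $i$ of $B$, and column $j$ of $N(B)$ depends only on column $j$ of $B$;*

*(B2) $\langle W,\ M(B)B+BN(B)\rangle<0$ for every $B\ne0$.*

**Proof 6** We start with square matrices. Take $P$, $\Phi$ and $R$ from Proposition 5, and set

$$\Delta=\mathrm{Diag}(\varepsilon^{h-1},\dots,\varepsilon,1),\qquad W=P^{-T}\Delta P^{-1}.$$

The matrix $W$ is symmetric. By (A3), the last row of $P^{-1}$ is a non-zero multiple of $w^T$. So $W$ tends to a positive multiple of $ww^T$ as $\varepsilon\to0$, and its entries are positive for small $\varepsilon>0$.

Put $M(B)=-\Phi(BW)$ and $N(B)=-\Phi(B^TW)^T$. Then (B1) follows from (A1), and

$$-\langle W,\ M(B)B+BN(B)\rangle=R(BW)+R(B^TW). \tag{11}$$

Introduce coordinates $\Xi=(\xi_{ab})$ on the space of matrices $B$ by

$$B=PCP^T,\qquad c_{ab}=\varepsilon^{\max(a,b)-h}\,\xi_{ab}.$$

Then $BW=P(C\Delta)P^{-1}$ and $B^TW=P(C^T\Delta)P^{-1}$. The entry $(a,b)$ of $C\Delta$ is $\xi_{ab}$ if $a\le b$, and $\varepsilon^{a-b}\xi_{ab}$ otherwise. Hence $C\Delta$ tends to $\mathrm{up}(\Xi)$, the upper triangular part of $\Xi$, diagonal included. Likewise $C^T\Delta$ tends to $\mathrm{up}(\Xi^T)$.

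As a quadratic form in $\Xi$, (11) therefore converges to

$$R\big(P\,\mathrm{up}(\Xi)P^{-1}\big)+R\big(P\,\mathrm{up}(\Xi^T)P^{-1}\big),$$

which is positive definite by (A2). This proves (B2) for small $\varepsilon$.

If $g<h$, restrict to matrices $B$ whose last $h-g$ columns vanish. By (B1), the same columns of $N(B)$ vanish. Only the first $g$ columns of $W$ and the leading $(g\times g)$ block of $N(B)$ then enter (B2), and we keep these.

So far $N(B)$ is lower triangular. Reversing the order of the $g$ column indices, in $B$, $W$ and $N$ simultaneously, makes it upper triangular and preserves (B1) and (B2). ∎

### 4.4. Unique Solutions

**Proposition 7** *Let $p=h+g$ with $1\le g\le h$. For all integers*

$$z_S\ge h^2+h,\qquad z_A\ge g^2+h,$$

*there is a unique solution of rank $p$ with exactly these numbers of zeros, for $m=z_A+p$ and $n=z_S+p$. Each column of $S$ and each row of $A$ contains at most one zero, so that $X$ is positive when $p\ge3$.*

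**Proof 7** By Proposition 3, it suffices to build a certificate of size $(h^2-g,\ g^2-g)$.

*Step 1: the upper triangle.* Take $W$, $M$ and $N$ from Proposition 6. With diagonal blocks of sizes $h$ and $g$, write

$$\Omega^+=\begin{bmatrix}0&W\\0&0\end{bmatrix},\qquad K^+=\begin{bmatrix}K_1&B\\0&K_2\end{bmatrix},$$

where $K^+$ is an arbitrary strictly upper triangular $(p\times p)$ matrix. Require that $K_1$ agree with $M(B)$, and $K_2$ with $N(B)$, above the diagonal. By (B1), these are $h(h-1)/2$ row equations and $g(g-1)/2$ column equations. We call them the *linking equations*.

Let $\mathcal L^+$ be the space of matrices $K^+$ which satisfy the linking equations and the balance equations of $\Omega^+$. The latter say that $\langle W,D_1B+BD_2\rangle=0$ for all diagonal $D_1$ and $D_2$. The diagonals of $M(B)$ and $N(B)$ thus contribute nothing, and on $\mathcal L^+$ we have

$$\langle\Omega^+,(K^+)^2\rangle=\langle W,\ K_1B+BK_2\rangle=\langle W,\ M(B)B+BN(B)\rangle.$$

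Since $B$ determines $K^+$, this form is negative definite on $\mathcal L^+$.

*Step 2: the lower triangle.* Apply the reversal $i\mapsto p+1-i$ to both row and column indices. We obtain a matrix $\Omega^-\ge0$, a second set of linking equations, and a space $\mathcal L^-$ of strictly lower triangular matrices $K^-$ on which $\langle\Omega^-,(K^-)^2\rangle$ is negative definite. Row equations remain row equations, and similarly for columns.

*Step 3: assembly.* For $\eta>0$ and a hollow matrix $K=K^++K^-$, define $\Omega$ and $E$ by

$$\omega_{ij}=\eta^{-|i-j|}(\Omega^++\Omega^-)_{ij},\qquad e_{ij}=\eta^{|i-j|}K_{ij}.$$

Row and column equations on $K$ are equations of the same kind on $E$. The balance equations of $\Omega$ on $E$ are those of $\Omega^++\Omega^-$ on $K$.

Since $g\le h$, no column is non-zero in both $\Omega^+$ and $\Omega^-$. The rows that are non-zero in both are $g+1,\dots,h$. Impose the two sets of linking equations, and the balance equations of $\Omega^+$ for these $h-g$ rows. Together with the balance equations of $\Omega$, they imply $K^+\in\mathcal L^+$ and $K^-\in\mathcal L^-$. The numbers of imposed equations are

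$$r=h(h-1)+(h-g)=h^2-g,\qquad c=g(g-1).$$

It remains to check (7). We have

$$\langle\Omega,E^2\rangle=\sum_{i,j,k}\eta^{|i-j|+|j-k|-|i-k|}\,(\Omega^++\Omega^-)_{ik}\,K_{ij}K_{jk}.$$

Only distinct indices $i,j,k$ contribute. The exponent is zero if $j$ lies between $i$ and $k$, and positive otherwise. As $\eta\to0$, this quadratic form in $K$ converges to

$$\langle\Omega^+,(K^+)^2\rangle+\langle\Omega^-,(K^-)^2\rangle.$$

The limit is negative definite on $\mathcal L^+\oplus\mathcal L^-$, a space which does not depend on $\eta$. So (7) holds for small $\eta$. ∎

**Proposition 8** *Consider data of rank $p\ge2$, with $m$ and $n$ unrestricted.*

*(C1) If $\sqrt{z_A}+\sqrt{z_S}\le p$, no solution with these numbers of zeros is unique.*

*(C2) If the integers $z_A,z_S\ge3p$ satisfy $\sqrt{z_A-3p}+\sqrt{z_S-3p}\ge p$, some solution with these numbers of zeros is unique.*

*(C3) The least total number $z(p)$ of zeros in a unique solution satisfies*

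$$\frac{p^2}{2}<z(p)\le\frac{p^2}{2}+p+\frac32,$$

*and $z(p)<p^2-p+1$ for every $p\ge4$.*

**Proof 8** Statement (C1) is Proposition 2.

For (C2), transposing $X$ if necessary, assume that $z_S\ge z_A$. There is then $x\in[p/2,p]$ with $x^2\le z_S-3p$ and $(p-x)^2\le z_A-3p$. Take $h=\min(\lceil x\rceil,p-1)$ and $g=p-h$. Then $h^2+h\le x^2+3p$ and $g^2+h\le(p-x)^2+p$, so Proposition 7 applies.

The lower bound in (C3) follows from (3), since $2(z_A+z_S)\ge(\sqrt{z_A}+\sqrt{z_S})^2$. With $h=\lceil p/2\rceil$, Proposition 7 gives $p^2/2+p$ zeros for even $p$ and $p^2/2+p+3/2$ zeros for odd $p$. In both cases the total is less than $p^2-p+1$ when $p\ge4$. ∎

**Remark 2** *For $p=100$, the condition on supports requires $200$ zeros and the count of degrees of freedom gives $9901$. The true minimum lies between $5001$ and $5100$. At the other end of the curve, $g=\lfloor\sqrt p\rfloor$ gives unique solutions with at most $2p$ zeros in $A$ and $p^2-2p^{3/2}+O(p)$ zeros in $S$. Each zero of the mixing matrix then does the work of about $\sqrt p$ zeros of the sources.*

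## 5. CASE OF NOISY DATA

Proposition 7 is an existence statement. The amplitudes are tied by (8), and the same zeros with other amplitudes need not give uniqueness. However, (8) has the form of the optimality condition of the usual estimation problem

$$\min_{\tilde A\ge0,\ \tilde S\ge0}\ f_Y(\tilde A,\tilde S)=\tfrac12\|\tilde A\tilde S-Y\|^2, \tag{12}$$

where $p$ sources are fitted to a noisy matrix $Y$. Solutions of the type constructed above can therefore be produced by the estimation itself.

**Proposition 9** *Let $(A,S)$ be a pair built in Proof 3, for instance one of those of Proposition 7. Every neighbourhood of $X=AS$ contains a non-empty open set of $(m\times n)$ matrices $Y$ for which (12) has a single minimizer, up to scale and order. This minimizer has rank $p$ and the same zeros as $(A,S)$. In particular, it is the unique non-negative factorization of its product.*

**Proof 9** Extend $Z_A$ and $Z_S$ by zeros, so that $Z_SS^T=A^TZ_A=\Omega$. Let $A^+$ be a left inverse of $A$ and $S^+$ a right inverse of $S$. The matrix

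$$G=(A^+)^TZ_S+Z_A(S^+)^T-(A^+)^T\Omega\,(S^+)^T$$

satisfies $A^TG=Z_S$ and $GS^T=Z_A$. For $Y_\tau=X-\tau G$ and $\tilde X=\tilde A\tilde S$, we have

$$f_{Y_\tau}(\tilde A,\tilde S)-f_{Y_\tau}(A,S)=\tfrac12\|\tilde X-X\|^2+\tau\langle G,\tilde X-X\rangle. \tag{13}$$

Fix the scales by $\tilde S\mathbf 1=S\mathbf 1$. No product is lost, since a zero source can be replaced by a positive source with a zero profile. The normalized non-negative pairs whose product lies in a given closed ball form a compact set, because $\tilde AS\mathbf 1=\tilde X\mathbf 1$. In particular, minimizers exist.

*Step 1: local minimum.* The gradient of $f_{Y_\tau}$ at $(A,S)$ is $\tau(Z_A,Z_S)$. For $\tau>0$, it is positive at the zeros and vanishes elsewhere. Let $\mathcal D$ be the space of directions $(\dot A,\dot S)$ which vanish at the zeros and satisfy $\dot S\mathbf 1=0$. The Hessian form is

$$\|\dot AS+A\dot S\|^2+2\tau\langle G,\dot A\dot S\rangle. \tag{14}$$

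Suppose that the first term vanishes at a non-zero element of $\mathcal D$. As both factors have rank $p$, we have $\dot S=ES$ and $\dot A=-AE$ for some $E$. Write $E=E_0+D$, with $E_0$ hollow and $D$ diagonal. The normalization forces $E_0\ne0$, and $E_0$ satisfies all the equations of Definition 4. The balance equations cancel the terms containing both $D$ and $E_0$, and $\langle\Omega,D^2\rangle=0$. Hence

$$\langle G,\dot A\dot S\rangle=-\langle\Omega,E^2\rangle=-\langle\Omega,E_0^2\rangle>0.$$

By (F), there is $\tau_0>0$ such that (14) is positive definite on $\mathcal D$ for $0<\tau\le\tau_0$.

These are the second-order sufficient conditions for a strict local minimum [13, Theorem 12.6]. For $\tau=\tau_0$, (13) is thus positive at all other normalized non-negative pairs in an open neighbourhood $\mathcal U$ of $(A,S)$. Since (13) is affine in $\tau$ and non-negative at $\tau=0$, the same holds in $\mathcal U$ for every $\tau\in(0,\tau_0]$.

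*Step 2: global minimum.* Outside $\mathcal U$ and its reordered copies, $\|\tilde X-X\|$ is bounded away from zero, by uniqueness and compactness. So (13) is also positive there when $\tau$ is small. Fix such a $\tau$. Then $(A,S)$ is the only normalized minimizer for $Y_\tau$, up to order.

*Step 3: perturbation.* By compactness, the normalized minimizers for $Y$ tend to $(A,S)$, up to order, as $Y\to Y_\tau$. For $Y$ close enough to $Y_\tau$ they have rank $p$, and the positive entries of $(A,S)$ remain positive. The partial derivatives of $f_Y$ with respect to the other entries remain positive too, so these entries must be zero at a minimizer. The minimizers therefore lie in $(A,S)+\mathcal D$, where $f_Y$ is strictly convex near $(A,S)$. Hence there is only one. ∎

**Remark 3** *Uniqueness with at most $p^2-p$ zeros is sensitive to noise. In that case (5), taken over all hollow matrices, has a non-zero solution $E$. For small $t>0$, the pair $(A-tAE,\ S+tES)$ is non-negative and its product is $X-t^2AE^2S$. An error of order $t^2$ on the data can thus move the factors by order $t$.*

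## 6. CONCLUSION

For exact data of rank $p$, this paper has determined which numbers of zeros are compatible with a unique non-negative solution, up to $3p$ zeros in each factor. The boundary is the curve $\sqrt{z_A}+\sqrt{z_S}=p$. It differs from the count of degrees of freedom by the term $2\sqrt{z_Az_S}$, which measures the directions that the zeros of the two factors can jointly block at second order. The solutions near this boundary have special amplitudes, but they are the least-squares estimates for open sets of noisy data.

Three finer questions remain open. The first is the exact value of $z(p)$ within the interval given by (C3). The second is whether the inequalities (6) are nearly sharp for every distribution of the zeros among the individual sources and profiles. The third is the least dimension of the range of admissible solutions when (3) fails, for which Proposition 1 gives only a lower bound.

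## 7. REFERENCES

[1] S. Moussaoui, D. Brie, and J. Idier, "Non-negative source separation: Range of admissible solutions and conditions for the uniqueness of the solution," in *ICASSP'2005*, Philadelphia, United States, 2005.

[2] W.H. Lawton and E.A. Sylvestre, "Self modeling curve resolution," *Technometrics*, vol. 13, pp. 617–633, 1971.

[3] H. Laurberg, M.G. Christensen, M.D. Plumbley, L.K. Hansen, and S.H. Jensen, "Theorems on positive data: On the uniqueness of NMF," *Computational Intelligence and Neuroscience*, article 764206, 2008.

[4] N. Gillis and R. Rajkó, "Partial identifiability for nonnegative matrix factorization," *SIAM Journal on Matrix Analysis and Applications*, vol. 44, pp. 27–52, 2023.

[5] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?," in *NIPS'2003*, 2003.

[6] K. Huang, N.D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Transactions on Signal Processing*, vol. 62, pp. 211–224, 2014.

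[7] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," *SIAM Journal on Matrix Analysis and Applications*, vol. 42, pp. 134–164, 2021. Numbering as in arXiv:1902.02868.

[8] D. Mond, J. Smith, and D. van Straten, "Stochastic factorizations, sandwiched simplices and the topology of the space of explanations," *Proceedings of the Royal Society A*, vol. 459, pp. 2821–2845, 2003.

[9] K. Kubjas, E. Robeva, and B. Sturmfels, "Fixed points of the EM algorithm and nonnegative rank boundaries," *Annals of Statistics*, vol. 43, pp. 422–461, 2015.

[10] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[11] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM Journal on Discrete Mathematics*, vol. 9, pp. 453–491, 1996.

[12] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra and its Applications*, vol. 58, pp. 109–124, 1984.

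[13] J. Nocedal and S.J. Wright, *Numerical Optimization*, second edition, Springer, 2006.
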